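\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{cons}{Construction}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\cost}{\mathsf{cst}}
\newcommand{\play}[1]{\langle #1\rangle}
\newcommand{\pspace}{\mathsf{PSPACE}}
\newcommand{\expspace}{\mathsf{EXPSPACE}}
\newcommand{\twoexp}{\mathsf{2EXPTIME}}
\newcommand{\llspace}{\mathsf{SPACE}(n^{O(\log\log n)})}
\newcommand{\Add}{\mathsf{Add}}
\newcommand{\Probe}{\mathsf{Probe}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\Rep}{\mathsf{Rep}}
\newcommand{\Mul}{\mathsf{Mul}}
\newcommand{\inc}{\mathbf{inc}\,}
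\newcommand{\dec}{\mathbf{dec}\,}
\newcommand{\lp}[1]{\mathbf{loop}\{#1\}}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\me}{\mathrel{{-}{=}}}

\title{The Exact Complexity of Nash Equilibrium Membership\\ in Iterated Electric Boolean Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an iterated electric boolean game, players pursue LTL objectives, and all of them lose if one runs out of energy. Oualhadj and Troquard stated that deciding whether a finite memory profile is a pure Nash equilibrium is $\pspace$-complete. We show that the upper bound fails when the number of players is unbounded, and we determine the true complexity. If strategies are given by full transition tables, the problem is complete for $\llspace$, a class strictly larger than $\pspace$. If transitions are labelled by propositional guards, it is $\expspace$-complete. In both encodings, on inputs of size $s$, polynomial space suffices when $O(\log s/\log\log s)$ players have an action of positive cost, and does not suffice when $\omega(\log s/\log\log s)$ such players are allowed. The same bounds hold for rational construction and elimination. We also show that equilibrium existence is decidable in polynomial time whenever some action has positive cost, and that the existence of an equilibrium satisfying an LTL formula is $\twoexp$-complete.
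\end{abstract}

\section{Introduction}

This paper is about agents who interact forever, pay for their actions, and must all remain solvent. We ask how much memory is needed to check that none of them can gain by leaving a proposed joint behaviour.

\paragraph{Electric boolean games}
In an iterated boolean game~\cite{GHW15}, each player repeatedly sets her own propositional variables and wants the resulting sequence to satisfy an LTL formula. Harrenstein, Turrini and Wooldridge~\cite{HTW15} added costs and endowments. Oualhadj and Troquard~\cite{OT16} defined Nash equilibria for the iterated electric model. Under their definition a deviation pays off only if \emph{every} player remains solvent, so a deviator has several budgets to manage.

\begin{example}\label{ex:party}
Nora wants to throw a party. She needs one coin from Ben and then one from Cleo, and both pay whenever they are asked. At present Nora asks for nothing. If Ben and Cleo own one coin each, she should change her behaviour. If Ben owns both coins, asking would ruin Cleo, and Nora's silence is rational.
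\end{example}

The main theorem of~\cite{OT16} states that Nash equilibrium membership (NEM) is $\pspace$-complete, as it is without costs~\cite{GHW15}. To our knowledge, this statement has not been revisited.

\paragraph{Representing strategies}
A finite memory strategy updates its memory after reading a valuation of all the variables. The update can be listed in a table with one entry per valuation, or drawn as a graph whose edges carry propositional guards. No encoding is fixed in~\cite{OT16}. The choice affects the complexity, so we treat both.

\paragraph{Energy constraints in games on graphs}
Brice, Raskin and van den Bogaard~\cite{BRB23} study explicit game graphs in which each player cares about her own energy only. Checking a profile is then in $\mathsf{coNP}$, while verifying a property of all equilibria is undecidable. Condurache et al.~\cite{CDJOT22} require deviations to preserve several common resources, which is closer to the present model. They prove that the existence of an equilibrium meeting a specification is undecidable with two resources.

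\paragraph{Vector addition systems}
The budgets faced by a deviator form a vector addition system with states (VASS). Lipton~\cite{Lip76} showed that $d$ counters can simulate space $2^{\Omega(d)}$, and K\"unnemann et al.~\cite{KMSSW23} showed that this is optimal for coverability. For infinite runs with a B\"uchi condition, Rackoff's method gives a space bound in which $d$ contributes a factor $2^{O(d\log d)}$~\cite{Rac78,RY86,Hab97}. Our upper bounds for NEM apply this method. Lipton's theorem suffices for our $\expspace$ lower bound. It does not suffice for tables, since tables of size $s$ leave room for only $\log s$ counters. For this case we give a different simulation. It borrows complementary counters arranged in levels from~\cite{Lip76}, weak multiplication from~\cite{HP79}, and the validation of many zero tests by one exact count from~\cite{CLLLM21}.

\paragraph{Contributions}
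Our main result (Sec.~\ref{sec:ne}) replaces \cite[Thm.~8]{OT16} with matching upper and lower bounds. NEM is complete for $\llspace$ with tables and for $\expspace$ with guards. By the space hierarchy theorem it lies outside $\pspace$ in both cases. We also locate the range in which the $\pspace$ bound is valid. On inputs of size $s$, the threshold is at order $\log s/\log\log s$ players with an action of positive cost.

The classification carries over to resource redistribution (Sec.~\ref{sec:redis}). Finally, we settle the non-emptiness problem left open in~\cite{OT16} (Sec.~\ref{sec:exist}). It takes polynomial time if some action has positive cost, and is otherwise the known problem for games without costs. Adding an LTL specification gives a $\twoexp$-complete problem, in contrast with the undecidability results on graphs.

\section{Iterated Electric Boolean Games}\label{sec:ebg}

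We use the model of~\cite{OT16}. Write $\mathcal T=\{\bot,\top\}$.

\begin{definition}[Electric boolean game]
An \emph{electric boolean game} (EBG) $(N,A,\Phi,c,e)$ consists of a finite set $N$ of players, a finite set $A$ of atoms partitioned into sets $A_i$ for $i\in N$, LTL objectives $\Phi=(\phi_i)_{i\in N}$ over $A$, costs $c:A\times\mathcal T\to\ZZ$, and endowments $e:N\to\NN$.
\end{definition}

An \emph{action} of player $i$ is a valuation $a\in\mathcal T^{A_i}$. It costs $\cost(a)=\sum_{p\in A_i}c(p,a(p))$. A \emph{play} is a word $\rho\in(\mathcal T^A)^\omega$. After $t$ rounds, player $i$ holds\footnote{Every round is charged, as in \cite[Ex.~7]{OT16}. The recurrence displayed in that paper skips the first round. The first round costs nothing in all our hard instances for NEM, so the lower bounds hold under either reading.}
\[
\mathsf E_i^\rho(t)=e(i)-\sum_{r<t}\cost\bigl(\rho[r]|_{A_i}\bigr).
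\]
The play is \emph{feasible} if $\mathsf E_i^\rho(t)\ge0$ for all $i$ and $t$. We call a player a \emph{spender} if she has an action of positive cost. Only spenders can make a play infeasible.

A \emph{strategy} of player $i$ is a map $\sigma_i:(\mathcal T^A)^*\to\mathcal T^{A_i}$. A \emph{profile} $\sigma=(\sigma_i)_{i\in N}$ determines one play $\play\sigma$, its \emph{outcome}. Player $i$ has payoff $1$ if $\play\sigma$ is feasible and satisfies $\phi_i$, and payoff $0$ otherwise. A \emph{rational deviation} for $i$ is a strategy that raises her payoff when it replaces $\sigma_i$. Deviations may use infinite memory.

\begin{definition}[Encodings]
A \emph{finite memory strategy} of player $i$ is given by a finite set $M_i$, an initial element, a choice function $M_i\to\mathcal T^{A_i}$ and an update function $M_i\times\mathcal T^A\to M_i$. It is \emph{tabular} if the update function is listed on all its arguments. It is \emph{guarded} if each memory state has a list of pairs (propositional formula over $A$, successor), ending with the formula $\top$, of which the first satisfied pair applies.
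\end{definition}

Numbers are written in binary, and $s$ denotes the size of the whole input. Reductions are many-one and run in polynomial time. The class $\llspace$ is $\bigcup_b\mathsf{DSPACE}(n^{b\log\log n})$. It is closed under reductions and complement, and lies strictly between $\pspace$ and $\expspace$.

\section{Nash Equilibria in Electric Boolean Games}\label{sec:ne}

\begin{definition}[Nash equilibrium membership]
A profile is a \emph{Nash equilibrium} if its outcome is feasible and no player has a rational deviation. The problem NEM takes an EBG and a finite memory profile, and asks whether the profile is a Nash equilibrium.
\end{definition}

\begin{theorem}\label{th:main}\leavevmode
\begin{enumerate}
\item With tabular strategies, NEM is complete for $\llspace$.
\item With guarded strategies, NEM is $\expspace$-complete.
\item Fix either encoding and a function $f$, and suppose that inputs of size $s$ are promised to have at most $f(s)$ spenders. If $f(s)=O(\log s/\log\log s)$, then NEM is $\pspace$-complete. If $f(s)=\omega(\log s/\log\log s)$, then it cannot be solved in polynomial space.
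\end{enumerate}
The lower bounds beyond $\pspace$ hold even if all costs lie in $\{-1,0,1\}$, all endowments are $0$, one objective has the form $\mathsf{GF}p$ for an atom $p$, and the other objectives are tautologies.
\end{theorem}

The proof uses three constructions. Construction~\ref{cons:dev} turns deviations into runs of a VASS and gives the upper bounds. Construction~\ref{cons:game} goes in the other direction. Construction~\ref{cons:sim} supplies hard VASS with few counters.

A \emph{VASS of dimension $d$} is a tuple $\VV=(Q,q_0,F,\Delta)$ with a finite set $Q$ of states, an initial state $q_0$, accepting states $F\subseteq Q$, and a finite set $\Delta\subseteq Q\times\ZZ^d\times Q$ of transitions. A transition $(q,w,q')$ leads from a configuration $(q,x)\in Q\times\NN^d$ to $(q',x+w)$, provided $x+w\ge0$. A run is \emph{accepting} if it is infinite and visits $F$ infinitely often. The \emph{effect} of a path is the sum of its updates $w$. The VASS is \emph{unit} if all updates lie in $\{-1,0,1\}^d$.

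\subsection{Checking equilibria with $d$ spenders}

Every LTL formula $\phi$ has an equivalent B\"uchi automaton $\mathcal A_\phi$ with $2^{O(|\phi|)}$ states. Its states have descriptions of polynomial size, and its transitions and accepting states can be recognised in polynomial time~\cite{VW94}. The following product is that of \cite[Construction~2]{OT16}, restricted to the spenders.

\begin{cons}\label{cons:dev}
Given a finite memory profile $\sigma$ and a player $i$, the VASS $\VV[\sigma_{-i}]$ has one counter per spender. A state consists of a state of $\mathcal A_{\phi_i}$ and a memory state for each player $j\ne i$. It is initial if all its components are, and accepting if its first component is. For each valuation $v$ that agrees with the current choices of the players $j\neq i$, and each move of $\mathcal A_{\phi_i}$ on $v$, there is a transition. It makes that move, updates the memories on $v$, and subtracts $\cost(v|_{A_j})$ from the counter of each spender $j$.
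\end{cons}

A player $i$ with payoff $0$ has a rational deviation iff $\VV[\sigma_{-i}]$ has an accepting run from its initial state, with the endowments as counter values. Indeed, the outcome of a rational deviation labels such a run. Conversely, given such a run, player $i$ produces its label by playing her part of it round by round.

A \emph{lasso} is a finite run $\alpha\beta$ in which $\beta$ is a nonempty cycle on an accepting state and has nonnegative effect. By Dickson's lemma, a configuration has an accepting run iff it has a lasso. The next bound is due in substance to~\cite{Rac78,RY86,Hab97}. We include a proof because the dependence on $d$ matters.

\begin{lemma}\label{lm:lasso}
Let $\VV$ have dimension $d\ge1$, at most $S$ states, and updates in $[-S,S]^d$, where $S>d$. A configuration that has a lasso has one of length $S^{(d+1)^{O(d)}}$.
\end{lemma}

\begin{proof}
For $I\subseteq\{1,\dots,d\}$, define an \emph{$I$-lasso} like a lasso, except that configurations record only the counters in $I$, and only these must stay nonnegative. The effect of $\beta$ must still be nonnegative in all $d$ coordinates. Put $L_{-1}=1$. We define $L_0,\dots,L_d$ so that, when $|I|=i$, every configuration with an $I$-lasso has one of length at most $L_i$.

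Let $\alpha\beta$ be an $I$-lasso with $|I|=i$. Put $R=SL_{i-1}$ and $H=SR^d$. At most $H$ configurations have all their counters below $R$.

Suppose first that some counter in $I$ is at least $R$ somewhere along $\alpha\beta^\omega$. Take the first configuration where this happens, say for counter $j$. After deleting repetitions, it is reached in at most $H$ steps. It has an $(I\setminus\{j\})$-lasso, hence one of length at most $L_{i-1}$, and counter $j$ stays nonnegative along the latter. This gives an $I$-lasso of length at most $H+L_{i-1}$.

Otherwise $\beta$ has effect zero on $I$, and is a closed walk in a graph of at most $H$ configurations. Shorten $\alpha$ to length at most $H$. Cut $\beta$ at the first visit to each configuration, and delete simple cycles from each piece while it is longer than $H$. What remains is a nonempty closed walk $\beta'$ of length at most $H^2$ through the same configurations. The deleted cycles have at most $(2SH+1)^d$ distinct effects $w_h$, and they can be reinserted with any multiplicities. The system
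\[
\operatorname{effect}(\beta')+\sum_h\lambda_hw_h\ge0
\]
has a solution in $\NN$. By~\cite{Pap81}, a system of $d$ linear equations in $r$ unknowns, with integer data bounded by $a$ in absolute value, that is solvable in $\NN$ has a solution bounded by $r(da)^{2d+1}$. Adding slack variables, we obtain an $I$-lasso of length $H^{O(d)}$.

We may therefore take $L_i=(SL_{i-1})^{O(d^2)}$, which gives the bound on $L_d$.
\end{proof}

\begin{proposition}\label{prop:upper}
In both encodings, NEM on inputs of size $s$ with $d$ spenders is decidable in deterministic space $(d+2)^{O(d)}s^{O(1)}$.
\end{proposition}

\begin{proof}
Under $\sigma$, the vector of memory states evolves deterministically and takes at most $2^s$ values. So $\play\sigma=\alpha\beta^\omega$ for words with $|\alpha\beta|\le2^s$ that can be generated in polynomial space. The outcome is feasible iff no endowment becomes negative along $\alpha\beta$ and $\beta$ costs each player at most $0$. To test $\play\sigma\models\phi_i$, search for a reachable accepting cycle in the product of the memories with $\mathcal A_{\phi_i}$. Feasibility and payoffs are thus computable in polynomial space.

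For each player $i$ with payoff $0$, apply Lemma~\ref{lm:lasso} to $\VV[\sigma_{-i}]$ with $S=2^{O(s)}$, adding a dummy counter if $d=0$. Guess a short lasso step by step, storing the number of steps, the current configuration and the configuration at the start of the cycle. This takes $(d+2)^{O(d)}s^{O(1)}$ bits. Savitch's theorem makes the search deterministic within a bound of the same form.
\end{proof}

\subsection{Turning counters into players}

\begin{cons}\label{cons:game}
Let $\VV=(Q,q_0,F,\Delta)$ be a unit VASS of dimension $d$. We define a game with $d+2$ players and a profile $\sigma_\VV$.
\begin{itemize}
\item The \emph{pilot} controls $\lceil\log_2(|\Delta|+1)\rceil$ atoms. Each transition is named by a different action of hers. The all-$\bot$ action names no transition, and her strategy always plays it.
\item The \emph{referee} controls an atom $p$. Her memory is $Q\cup\{\dagger\}$, initially $q_0$. It moves from $q$ to $q'$ if the pilot names a transition $(q,w,q')$, and to $\dagger$ in all other cases. She makes $p$ true iff her memory is in $F$.
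\item For $1\le j\le d$, \emph{banker} $j$ controls atoms $\mathit{up}_j$ and $\mathit{down}_j$. Her memory holds the $j$-th entry of the update named in the previous round, or $0$ if there is none. She makes $\mathit{up}_j$ true iff it holds $1$, and $\mathit{down}_j$ true iff it holds $-1$.
\end{itemize}
We set $c(\mathit{up}_j,\top)=-1$ and $c(\mathit{down}_j,\top)=1$. All other costs are $0$. The pilot's objective is $\mathsf{GF}p$, and the other objectives are tautologies.
\end{cons}

The instance can be written in time $|\VV|^{O(1)}$ with guards. Since $2^{|A|}\le4^{d+1}(|\Delta|+1)$, it can be written in time $4^d|\VV|^{O(1)}$ with tables.

\begin{lemma}\label{lm:game}
Let $x\in\NN^d$ list the endowments of the bankers. Then $\sigma_\VV$ is a Nash equilibrium iff $\VV$ has no accepting run from $(q_0,x)$.
\end{lemma}

\begin{proof}
On the outcome of $\sigma_\VV$ every action costs $0$, and $p$ is false from the second round on. So the outcome is feasible, and only the pilot has payoff $0$. A deviation of hers satisfies $\mathsf{GF}p$ iff it names an infinite path from $q_0$ that visits $F$ infinitely often. In that case, after $t+1$ rounds banker $j$ holds $x_j$ plus the effect of the first $t$ transitions on counter $j$. The new outcome is therefore feasible iff the path is a run from $(q_0,x)$.
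\end{proof}

Reachability of a given state in a unit VASS, starting from zero counters, is $\expspace$-hard~\cite{Lip76}. Making that state the only accepting one and giving it a loop of effect $0$ already yields the lower bound in Theorem~\ref{th:main}(2). The other items need the next subsection.

\subsection{Simulating large space with few counters}

A \emph{machine} is a deterministic program with three counters, initially $0$. It can increment them, decrement them, test them for zero, accept and reject.

\begin{proposition}\label{prop:sim}
Given a machine $\MM$ and $k\ge2$, one can build in time $(|\MM|+k)^{O(1)}$ a unit VASS $\VV$ of dimension $O(k)$ with the following properties.
\begin{enumerate}
\item If $\VV$ has an accepting run from $(q_0,0)$, then $\MM$ accepts.
\item If $\MM$ accepts and its counters never exceed $2^{k^k}$, then $\VV$ has such a run.
\end{enumerate}
\end{proposition}

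The VASS will simulate $\MM$ over and over, using zero tests that may be wrong. Each test leaves a trace in a polynomial $Z$, whose coefficients are stored in $O(k)$ counters. On an accepting run $Z$ must return to an earlier value. We will deduce from this, one level at a time, that all tests in between were right.

We describe $\VV$ as a program. The command $\lp{P}$ executes $P$ any finite number of times, possibly none. An execution blocks if a counter would become negative. A \emph{register} $x$ is a pair of counters $(x,\bar x)$. The command $\inc x$ moves one unit from $\bar x$ to $x$, and $\dec x$ moves one back. Both preserve the \emph{capacity} $x+\bar x$. We also regard $\bar x$ as a register, with the two roles exchanged.

For $0\le\ell\le k$, define numbers $B_\ell$ and polynomials $\Pi_\ell\in\ZZ[X]$ by
\[
B_\ell=2^{k^\ell},\qquad \Pi_\ell=\prod_{h<\ell}(X-B_h).
\]
Thus $B_0=2$ and $\Pi_0=1$. For $\ell\ge1$ we have $B_\ell=B_{\ell-1}^k$, and so
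\begin{equation}\label{eq:geo}
\sum_{j=0}^{k-1}B_{\ell-1}^{\,k-1-j}X^j\,\Pi_\ell=(X^k-B_\ell)\,\Pi_{\ell-1}.
\end{equation}

\begin{cons}\label{cons:sim}
For $0\le\ell\le k$ there are registers $u_\ell,v_\ell,y_\ell$ of \emph{level} $\ell$. Three more registers of level $k$ hold the counters of $\MM$. The \emph{ledger} consists of registers $z_0,\dots,z_{2k-1}$, which have no level. It represents the polynomial $Z=\sum_jz_jX^j$.

\medskip\noindent\emph{Initialisation.} For a counter $a$ with an auxiliary counter $a'$, let $\Mul_r(a)$ abbreviate
\[
\lp{a\me1;\ a'\pe1};\ \lp{a'\me1;\ a\pe r}.
\]
This multiplies $a+a'$ by at most $r$, and it can take $(a,0)$ to $(ra,0)$. For each register $x$ of level $\ell$, the program runs the following code once, on four fresh counters $a,a',b,b'$:
\[
a\pe1;\ \underbrace{\Mul_k(a);\dots;\Mul_k(a)}_{\ell\text{ copies}};\ b\pe1;\ \lp{a\me1;\ \Mul_2(b)};\ \lp{b\me1;\ \bar x\pe1}.
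\]
The resulting capacity of $x$ is at most $B_\ell$, and can be exactly $B_\ell$. Further loops then load arbitrary values into all the counters $z_j$ and $\bar z_j$. No capacity changes afterwards.

\medskip\noindent\emph{Procedures.} The procedure $\Add_\ell(\varepsilon,j)$, for $\varepsilon=\pm1$ and $0\le j\le2k-1-\ell$, is meant to add $\varepsilon X^j\Pi_\ell$ to $Z$. The procedure $\Zero_\ell(x)$ is meant to check that $x=0$. Its argument is always $y_\ell$, $\bar y_\ell$ or, for $\ell=k$, a register of $\MM$. The macro $\Rep_\ell\{P\}$, meant to execute $P$ exactly $B_\ell$ times, stands for
\[
\lp{\dec y_\ell};\ \Zero_\ell(y_\ell);\ \lp{\inc y_\ell;\ P};\ \Zero_\ell(\bar y_\ell).
\]
At level $0$, the procedure $\Add_0(1,j)$ is $\inc z_j$, the procedure $\Add_0(-1,j)$ is $\dec z_j$, and $\Zero_0(x)$ is $\inc x;\ \inc x;\ \dec x;\ \dec x$. For $1\le\ell\le k$ the code is as follows.
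\[
\begin{array}{ll}
\Add_\ell(\varepsilon,j): & \Add_{\ell-1}(\varepsilon,j+1);\ \Rep_{\ell-1}\{\Add_{\ell-1}(-\varepsilon,j)\}\\[8pt]
\Probe_\ell(x): & \lp{\inc x;\ \Add_{\ell-1}(1,0)};\ \lp{\dec x;\ \Add_{\ell-1}(1,0)};\\
 & \Add_{\ell-1}(-1,k);\ \Add_{\ell-1}(-1,k)\\[8pt]
\Zero_\ell(x): & \Probe_\ell(x);\\
 & \lp{\dec u_\ell};\ \Probe_\ell(u_\ell);\ \lp{\dec v_\ell};\ \Probe_\ell(v_\ell);\ \inc u_\ell;\\
 & \text{for } j=k-1,\dots,0 \text{ (unrolled):}\\
 & \quad\lp{\dec u_\ell;\ \inc v_\ell;\ 4k+6\text{ calls of }\Add_\ell(1,j)};\ \Probe_\ell(u_\ell);\\
 & \quad\lp{\dec v_\ell;\ \Rep_{\ell-1}\{\inc u_\ell\}};\ \Probe_\ell(v_\ell)
\end{array}
\]

\noindent\emph{Main program.} After the initialisation, the program performs \emph{passes} forever. A pass first executes $\lp{\dec x};\ \Zero_k(x)$ for each register $x$ of $\MM$. It then follows the instructions of $\MM$. At a test of $x$ it guesses the answer, and executes $\Zero_k(x)$ for ``zero'' or $\dec x;\ \inc x$ for ``nonzero''. If $\MM$ rejects, the program blocks. If $\MM$ accepts, the pass ends in the only accepting state of $\VV$, where the next pass begins.

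\medskip\noindent\emph{Calls.} Order the $3k+2$ procedure names as
\begin{equation}\label{eq:order}
\Add_0,\ \Zero_0,\ \Add_1,\ \Probe_1,\ \Zero_1,\ \dots,\ \Add_k,\ \Probe_k,\ \Zero_k.
\end{equation}
Each calls only earlier names, so no name is active twice at once. The VASS contains one copy of the code for each name and each value of its arguments. Number the call sites $1,\dots,K$, and give each name two fresh counters. A call from site $r$ adds $(r,K-r)$ to the counters of the called name. A return to a site $r'$ of that name subtracts $(r',K-r')$, which succeeds only for $r'=r$ and restores both counters to $0$. Finally, all updates are split into unit steps.
\end{cons}

The VASS has size $(|\MM|+k)^{O(1)}$ and $O(k)$ counters. We record which registers a call can change, apart from the ledger. A call of $\Add_\ell$ changes only registers of levels below $\ell$. A call of $\Probe_\ell(x)$ can also change $x$, and a call of $\Zero_\ell(x)$ can also change $x$, $u_\ell$ and $v_\ell$. In particular, the body $P$ of a macro $\Rep_\ell\{P\}$ never changes $y_\ell$.

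A \emph{probe of level $\ell$} is a completed call of $\Probe_\ell(x)$. Its \emph{length} is the total number of iterations of its two loops. As $x$ has capacity at most $B_\ell$, the length is at most $2B_\ell$. The probe is \emph{full} if equality holds. A call of $\Probe_\ell(x)$ or $\Zero_\ell(x)$ is \emph{exact} if $(x,\bar x)=(0,B_\ell)$ both on entry and on return. In a full probe each loop runs $B_\ell$ times, so full probes are exact.

\begin{lemma}\label{lm:proc}
Consider a completed call within which all probes are full.
\begin{enumerate}
\item[(a)] If it is a call of $\Add_\ell(\varepsilon,j)$, it adds $\varepsilon X^j\Pi_\ell$ to $Z$.
\item[(b)] If it is a call of $\Zero_\ell(x)$, it is exact and leaves $Z$ unchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\ell$. Level $0$ is immediate, since its registers have capacity at most $2$.

Let $\ell\ge1$. By (b) at level $\ell-1$, the macro $\Rep_{\ell-1}\{P\}$ executes $P$ exactly $B_{\ell-1}$ times and has no other net effect on $Z$. Hence $\Add_\ell(\varepsilon,j)$ adds
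\[
\varepsilon X^{j+1}\Pi_{\ell-1}-\varepsilon B_{\ell-1}X^j\Pi_{\ell-1}=\varepsilon X^j\Pi_\ell,
\]
which proves (a).

In $\Zero_\ell(x)$, the first probe is exact and the remaining code does not change $x$. So the call is exact. The other probes of level $\ell$ are exact too, so each loop that decrements $u_\ell$ or $v_\ell$ empties that register. Each stage of the unrolled code therefore multiplies $u_\ell$ by $B_{\ell-1}$, and stage $j$ starts with $u_\ell=B_{\ell-1}^{\,k-1-j}$ and $v_\ell=0$. By (a) and~\eqref{eq:geo}, the calls of $\Add_\ell$ add $(4k+6)(X^k-B_\ell)\Pi_{\ell-1}$ in total. There are $2k+3$ probes of level $\ell$, and each adds $2(B_\ell-X^k)\Pi_{\ell-1}$. These contributions cancel, which proves (b).
\end{proof}

The next lemma shows that errors made at different levels cannot cancel each other, although all levels share one ledger.

\begin{lemma}\label{lm:full}
If a finite sequence of consecutive completed passes leaves $Z$ unchanged, then all its probes are full.
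\end{lemma}

\begin{proof}
Let $1\le\ell\le k$, and assume inductively that all probes of levels below $\ell$ in the sequence are full. Consider the passes and the procedures that come after $\Probe_\ell$ in~\eqref{eq:order}. None of them changes the ledger directly, and none directly calls a name that precedes $\Zero_{\ell-1}$. If we expand these procedures only, then every change to $Z$ takes place within one of a family of disjoint calls of $\Zero_{\ell-1}$, $\Add_\ell$ and $\Probe_\ell$. This family contains every probe of level $\ell$.

All probes strictly inside these calls have levels below $\ell$, so Lemma~\ref{lm:proc} applies. The calls of $\Zero_{\ell-1}$ contribute $0$. The calls of $\Add_\ell$ contribute multiples of $\Pi_\ell$. A probe of level $\ell$ and length $T$ contributes $(T-2X^k)\Pi_{\ell-1}$, through its calls of $\Add_{\ell-1}$. Let $T_1,\dots,T_m$ be the lengths of the probes of level $\ell$. For some $Y\in\ZZ[X]$ we obtain
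\[
0=\sum_{r=1}^m(T_r-2X^k)\,\Pi_{\ell-1}+Y\cdot(X-B_{\ell-1})\,\Pi_{\ell-1}.
\]
Divide by $\Pi_{\ell-1}$ and substitute $X=B_{\ell-1}$. This gives $\sum_r(T_r-2B_\ell)=0$. No term is positive, so every probe of level $\ell$ is full.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sim}]
(1) An accepting run completes infinitely many passes. The capacities of the ledger are fixed after the initialisation, so $Z$ takes finitely many values. It is therefore the same at two visits to the accepting state. By Lemmas~\ref{lm:full} and~\ref{lm:proc}, every call of $\Zero_k$ between these visits is exact. Any pass between them thus starts $\MM$ with zero counters, answers every test correctly, and reaches acceptance.

(2) Initialise every register of level $\ell$ with capacity exactly $B_\ell$. For the moment, allow the ledger counters to become negative. Execute the passes \emph{greedily}: continue each loop as long as the first command of its body is enabled, return to the correct call sites, and answer the tests of $\MM$ truthfully.

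We claim that every greedy call of $\Add_\ell$, and every greedy call of $\Zero_\ell(x)$ entered with $x=0$, completes with all its probes full. This is clear for $\ell=0$. Assume it for $\ell-1$. In $\Rep_{\ell-1}$, both tests are then entered with their argument equal to $0$, which gives the claim for $\Add_\ell$. A greedy probe of level $\ell$ entered with argument $0$ fills the register and empties it, so it is full. Every probe of level $\ell$ in $\Zero_\ell(x)$ is entered in this way. No increment of $u_\ell$ or $v_\ell$ blocks, because their values never need to exceed $B_{\ell-1}^k=B_\ell$. This proves the claim.

The counters of $\MM$ stay within $B_k$, so every greedy pass completes. By Lemma~\ref{lm:proc} it leaves $Z$ unchanged. A greedy pass is determined by the contents of the registers of levels $0,\dots,k$ at its start, and there are finitely many such contents. So some number $C$ bounds the number of ledger operations in every greedy pass. Initialise all $z_j$ and $\bar z_j$ to $C$. Then no ledger counter becomes negative, and the greedy execution is an accepting run.
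\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
\emph{Upper bounds.} We apply Proposition~\ref{prop:upper}. Every spender controls an atom, so $d\le|A|\le s$, and exponential space suffices. With tables we have $s\ge2^{|A|}$, so $d\le\log_2s$ and the space is $s^{O(\log\log s)}$. If $d=O(\log s/\log\log s)$, the space is polynomial.

\emph{The reduction.} Let $L$ be decided by a deterministic Turing machine in space $g(n)\ge n$. Storing the two halves of the tape in two counters, with a third for arithmetic, gives the following standard simulation~\cite{FMR68}. From a word $w$ of length $n$ one builds, in time $O(n^2)$, a machine $\MM_w$ with $\Theta(n)$ instructions, and at least $n$ of them, that accepts iff $w\in L$. Its counters stay below $2^{ag(n)}$, where $a$ depends only on $L$.

Choose $k\geq2$ with $k^k\ge ag(n)$. Apply Proposition~\ref{prop:sim} and then Construction~\ref{cons:game}, with zero endowments. By Lemma~\ref{lm:game}, the profile is a Nash equilibrium iff $w\notin L$. The instance has $O(k)$ players and the restricted form stated in the theorem. It is computed in time $(n+k)^{O(1)}$ with guards and $2^{O(k)}n^{O(1)}$ with tables, and the constants in these exponents do not depend on $L$. Recall that deterministic space classes are closed under complement.

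\emph{Items 1 and 2.} If $g(n)=n^{O(\log\log n)}$, we can take $k=O(\log n)$, because $(b\log n)^{b\log n}\ge n^{b\log\log n}$ for $b\geq 1$. The reduction then runs in polynomial time with tables. If $g(n)=2^{n^{O(1)}}$, we can take $k=n^{O(1)}$, and the reduction runs in polynomial time with guards.

\emph{Item 3.} LTL satisfiability is $\pspace$-hard over a fixed set of atoms~\cite{DS02}. Given a formula $\psi$, let one player control these atoms, one of which is $p$. Give her zero costs, zero endowment and the objective $p\wedge\mathsf X\psi$. Always playing all-$\bot$ is an equilibrium iff $\psi$ is unsatisfiable. As in~\cite{GHW15,OT16}, this proves $\pspace$-hardness, here without spenders and in both encodings.

Now let $f(s)=\omega(\log s/\log\log s)$, and suppose that the restricted problem is solvable in space $O(s^b)$ with $b\ge1$. Take any $L\in\pspace$. In the reduction we can choose $k=O(\log n/\log\log n)$, with a constant depending on $L$, so that $2^{O(k)}=n^{o(1)}$. For large $n$ the instance is then computed in time $n^\gamma$, where $\gamma$ does not depend on $L$, and its size satisfies $n\le s\le n^\gamma$. For large $n$ it also has at most $f(s)$ players. Hence $\pspace\subseteq\mathsf{DSPACE}(n^{b\gamma})$, contradicting the space hierarchy theorem.
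\end{proof}

Feasibility and payoffs are computable in polynomial space, as we saw in Proposition~\ref{prop:upper}. The step of~\cite{OT16} that fails is thus its Proposition~13, the polynomial space test for rational deviations. The states of the product can be generated on the fly, but the endowments along a deviation need not fit in polynomial space.

\section{Resource redistributions}\label{sec:redis}

A \emph{redistribution} of $e$ is an endowment $e':N\to\NN$ with the same total. Given an EBG and a finite memory profile, \emph{rational construction} (RC) asks whether the profile is a Nash equilibrium under some redistribution. \emph{Rational elimination} (RE) asks whether it fails to be one under some redistribution. Both are stated to be $\pspace$-complete in \cite[Thm.~16]{OT16}.

\begin{theorem}
Theorem~\ref{th:main} holds with RC or RE in place of NEM.
\end{theorem}

\begin{proof}
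A redistribution has polynomially many bits and does not change the set of spenders. Enumerating all of them and applying Proposition~\ref{prop:upper} gives the upper bounds. Our hard instances have total endowment $0$, so they have just one redistribution. On them RC coincides with NEM, and RE with its complement.
\end{proof}

According to \cite[Prop.~17]{OT16}, RE can be solved by trying only the redistributions that give everything to one player. Example~\ref{ex:party} shows that these do not suffice.

\begin{example}
Apply Construction~\ref{cons:game} to the VASS with transitions $(q_0,(-1,0),q_1)$, $(q_1,(0,-1),q_2)$ and $(q_2,(0,0),q_2)$, where only $q_2$ is accepting. Let the total endowment be $2$. By Lemma~\ref{lm:game}, the profile fails to be an equilibrium exactly when each banker receives one unit.
\end{example}

\section{Existence of equilibria}\label{sec:exist}

\emph{Non-emptiness} asks whether an EBG has a Nash equilibrium. \emph{E-Nash} asks whether it has one whose outcome satisfies a given LTL formula $\psi$. Here strategies may use any amount of memory. Without spenders every play is feasible, and both problems are those of iterated boolean games, which are $\twoexp$-complete~\cite{GHW15}. A spender changes the situation, because she can threaten to ruin herself.

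\begin{lemma}\label{lm:threat}
Let $\sigma$ be a profile in which a spender $j$ plays an action of positive cost after every history that is not a prefix of $\play\sigma$. Then no player other than $j$ has a rational deviation.
\end{lemma}

\begin{proof}
If another player's deviation changes the outcome, then $j$ pays at least $1$ in all but finitely many rounds. The new outcome is infeasible.
\end{proof}

\begin{theorem}\leavevmode
\begin{enumerate}
\item An EBG with at least one spender has a Nash equilibrium iff every player has an action of cost at most $0$. This can be checked in polynomial time.
\item With at least two spenders, the equilibrium outcomes are exactly the feasible plays.
\item Over all EBGs, E-Nash is $\twoexp$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The condition holds iff some play is feasible, and it is checked by taking the cheaper value of each atom. Suppose it holds, and fix a spender $j$. Choose a feasible play $\rho$, satisfying $\phi_j$ if any feasible play does. Let everyone follow $\rho$, and let $j$ use the threat of Lemma~\ref{lm:threat}. Then $j$ has no rational deviation by the choice of $\rho$, and the others have none by the lemma.

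(2) Let everyone follow the given feasible play, with two spenders using the threat. Every player differs from one of them, so Lemma~\ref{lm:threat} applies.

(3) Games without spenders give the lower bound, and their upper bound is known~\cite{GHW15}. For the other games, note that exponential space suffices to decide whether some feasible play satisfies a formula $\chi$. One adds a counter per spender to $\mathcal A_\chi$ and searches for a lasso as in Proposition~\ref{prop:upper}. By (2), this settles games with two or more spenders.

Suppose that $j$ is the only spender. By Lemma~\ref{lm:threat}, every feasible play satisfying $\phi_j$ is an equilibrium outcome. So we first test whether a feasible play satisfies $\psi\wedge\phi_j$. It remains to treat outcomes that violate $\phi_j$.

Take a deterministic parity automaton for $\phi_j$, with transition function $\delta$, doubly exponentially many states and exponentially many priorities~\cite{VW94,Pit07}. Consider the following zero-sum game on it. In state $q$, the players other than $j$ choose a joint action $b$. Then $j$ chooses an action $a$ and pays for it, and the game moves to $\delta(q,(a,b))$. Player $j$ wins if the parity condition holds and her credit stays nonnegative. Let $\mu(q)\in\NN\cup\{\infty\}$ be the least credit with which she wins from $q$.

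In an energy parity game with $m$ vertices, $h$ priorities and weights bounded by $W\ge1$, the least winning credits are computable in time $(mW)^{O(h)}$, and the finite ones are at most $mW$~\cite{CD12}. So $\mu$ is computable in doubly exponential time, and its finite values are at most doubly exponential. By Borel determinacy, the opponents have a winning strategy from $q$ whenever the credit is below $\mu(q)$.

Let $\rho$ be a feasible play violating $\phi_j$. Let $q_t$ be the state of the automaton after $t$ letters, and let $b_t$ be the joint action of the other players in $\rho[t]$. We claim that $\rho$ is an equilibrium outcome iff
\begin{equation}\label{eq:safe}
\mathsf E_j^\rho(t)<\cost(a)+\mu\bigl(\delta(q_t,(a,b_t))\bigr)\qquad\text{for all $t$ and all actions $a$ of $j$.}
\end{equation}
Suppose that~\eqref{eq:safe} fails for $t$ and $a$. In any profile with outcome $\rho$, player $j$ can follow $\rho$ for $t$ rounds, play $a$, and continue with her winning strategy. She can use that strategy because the next actions of the others are a function of the history. This is a rational deviation. Conversely, suppose that~\eqref{eq:safe} holds. Let everyone follow $\rho$, and let $j$ use the threat of Lemma~\ref{lm:threat}. If $j$ alone departs from $\rho$, either she is ruined at once or the others switch to a winning strategy against her. This profile is an equilibrium.

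Condition~\eqref{eq:safe} compares $\mathsf E_j^\rho(t)$ with thresholds determined by $q_t$ and $b_t$. The finite thresholds are bounded by a doubly exponential number $D$. Build a B\"uchi pushdown automaton that runs the parity automaton and $\mathcal A_{\psi\wedge\neg\phi_j}$, keeps $\min(\mathsf E_j^\rho(t),D)$ in its control, and stores the excess in unary on its stack. It blocks when feasibility or~\eqref{eq:safe} fails, and accepts as $\mathcal A_{\psi\wedge\neg\phi_j}$ does. It has doubly exponential size and recognises the equilibrium outcomes that satisfy $\psi\wedge\neg\phi_j$. Emptiness of B\"uchi pushdown automata is decidable in polynomial time~\cite{BEM97}, which completes the proof.
\end{proof}

\section{Conclusion}

With an unbounded number of players, energy constraints make Nash equilibrium membership strictly harder than in iterated boolean games. The problem is complete for $\llspace$ with tabular strategies and for $\expspace$ with guarded ones, and it remains $\pspace$-complete with $O(\log s/\log\log s)$ spenders. The source of the hardness is the rule that one player's ruin cancels every payoff. The same rule makes equilibrium existence easy in games with a spender, through threats of self-ruin. Such threats need not be credible, so a natural next step is to study subgame perfect equilibria in these games.

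\begin{thebibliography}{99}

\bibitem{BEM97} A.~Bouajjani, J.~Esparza and O.~Maler. Reachability analysis of pushdown automata: application to model-checking. \emph{CONCUR}, 1997.

\bibitem{BRB23} L.~Brice, J.-F.~Raskin and M.~van den Bogaard. Rational verification and checking for Nash and subgame-perfect equilibria in graph games. arXiv:2301.12913, 2023.

\bibitem{CD12} K.~Chatterjee and L.~Doyen. Energy parity games. \emph{Theoretical Computer Science} 458:49--60, 2012.

\bibitem{CDJOT22} R.~Condurache, C.~Dima, M.~Jitaru, Y.~Oualhadj and N.~Troquard. Careful autonomous agents in environments with multiple common resources. \emph{EPTCS} 362:3--14, 2022.

\bibitem{CLLLM21} W.~Czerwi\'nski, S.~Lasota, R.~Lazi\'c, J.~Leroux and F.~Mazowiecki. The reachability problem for Petri nets is not elementary. \emph{Journal of the ACM} 68(1), 2021.

\bibitem{DS02} S.~Demri and Ph.~Schnoebelen. The complexity of propositional linear temporal logics in simple cases. \emph{Information and Computation} 174(1):84--103, 2002.

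\bibitem{FMR68} P.~C.~Fischer, A.~R.~Meyer and A.~L.~Rosenberg. Counter machines and counter languages. \emph{Mathematical Systems Theory} 2:265--283, 1968.

\bibitem{GHW15} J.~Gutierrez, P.~Harrenstein and M.~Wooldridge. Iterated Boolean games. \emph{Information and Computation} 242:53--79, 2015.

\bibitem{Hab97} P.~Habermehl. On the complexity of the linear-time $\mu$-calculus for Petri nets. \emph{ICATPN}, LNCS 1248, 102--116, 1997.

\bibitem{HTW15} P.~Harrenstein, P.~Turrini and M.~Wooldridge. Electric Boolean games: redistribution schemes for resource-bounded agents. \emph{AAMAS}, 655--663, 2015.

\bibitem{HP79} J.~Hopcroft and J.-J.~Pansiot. On the reachability problem for 5-dimensional vector addition systems. \emph{Theoretical Computer Science} 8:135--159, 1979.

\bibitem{KMSSW23} M.~K\"unnemann, F.~Mazowiecki, L.~Sch\"utze, H.~Sinclair-Banks and K.~W\c{e}grzycki. Coverability in VASS revisited: improving Rackoff's bound to obtain conditional optimality. \emph{ICALP}, 2023.

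\bibitem{Lip76} R.~J.~Lipton. The reachability problem requires exponential space. Technical Report 62, Yale University, 1976.

\bibitem{OT16} Y.~Oualhadj and N.~Troquard. Rational verification in iterated electric boolean games. arXiv:1604.03773, 2016.

\bibitem{Pap81} C.~H.~Papadimitriou. On the complexity of integer programming. \emph{Journal of the ACM} 28(4):765--768, 1981.

\bibitem{Pit07} N.~Piterman. From nondeterministic B\"uchi and Streett automata to deterministic parity automata. \emph{Logical Methods in Computer Science} 3(3), 2007.

\bibitem{Rac78} C.~Rackoff. The covering and boundedness problems for vector addition systems. \emph{Theoretical Computer Science} 6:223--231, 1978.

\bibitem{RY86} L.~E.~Rosier and H.-C.~Yen. A multiparameter analysis of the boundedness problem for vector addition systems. \emph{Journal of Computer and System Sciences} 32(1):105--135, 1986.

\bibitem{VW94} M.~Y.~Vardi and P.~Wolper. Reasoning about infinite computations. \emph{Information and Computation} 115(1):1--37, 1994.

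\end{thebibliography}

\end{document}
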